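# A patient dictator and one impatient follower: optimal laws are finite-state for rational data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal equilibria in pure strategies in turn-based games on finite graphs. The player who lays down the equilibrium, the dictator, maximises her mean payoff, while her followers maximise discounted sums. When the dictator discounts as well, optimal equilibria can need infinite memory, and computing their value is as hard as the target discounted-sum problem, even with one follower. We show that her patience removes both obstacles. Suppose that all rewards and discount factors are rational, and that at most one follower has a discount factor that is not the reciprocal of an integer. Then some optimal political (or leader) equilibrium is finite-state, its value is rational, and both can be computed. The same holds for the Nash equilibria that are best for the dictator. The existence of a finite-state optimum fails with a single irrational reward, and it fails with two followers whose discount factor is 2/3. The proof exchanges the roles of constraint and objective to find an optimal play with few distinct subwords, and then applies the Subspace Theorem. It gives no bound on the running time.

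## 1 Introduction

Gupta and Schewe [13] asked how a player with the power to assign strategies, a *dictator*, should use it. Their answer is a *political equilibrium*: a strategy profile, or law, from which none of the other players wants to deviate. They compute optimal laws when all players maximise their mean payoff. Such players accept any finite delay of their reward. One of the motivating scenarios, however, is a server that sets the rules for its clients, and a client will rarely wait as long as the server can.

*What does an optimal law look like when its maker is patient and its subject is not?*

Consider a subscription. In each round, the client either pays a fee $t$ or cancels for good. If he pays, the server either serves (S), which is worth $1$ to him, or idles (I). The client discounts the future by $4/9$ per round. The server commits to a schedule, and she wants to maximise the long-run share of rounds in which she is paid and idles. Table 1 shows some optimal schedules.

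| fee $t$ | 16/133 | 1552/11605 | 4/13 | 3748/11605 | 52/133 |
|---|---|---|---|---|---|
| optimal schedule | (IIS)$^\omega$ | (IISIS)$^\omega$ | (IS)$^\omega$ | (ISISS)$^\omega$ | (ISS)$^\omega$ |
| payoff of the server | 2/3 | 3/5 | 1/2 | 2/5 | 1/3 |

**Table 1.** Optimal laws for the subscription game.

Every number in $(0,1)$ is the optimal payoff for some real fee (Section 3.1). For uncountably many fees, the optimal payoff is therefore irrational, and no optimal schedule is periodic. We show that this never happens for a rational fee, and that the same is true on every finite arena.

**Results.** We consider deterministic turn-based games in pure strategies, with a mean-payoff dictator and discounting followers. Rewards and discount factors are rational. One follower may have an arbitrary discount factor, and any further followers must have discount factors of the form $1/b$ for integers $b$.

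Our main result is that these games have finite-state optimal political equilibria and finite-state optimal Nash equilibria, and that both can be computed (Theorem 4). The benefit of law-making power, the difference between the two optimal payoffs, is thus a computable rational number. The law we construct is also optimal up to an additive constant for all finite horizons at once.

It is not enough here to search for good periodic laws. They might approach the optimum without reaching it, as they do for some real fees. We have to exclude this, and we have to recognise the optimum once it is found.

**Related Work.** For mean-payoff players, the threshold problems for optimal pure Nash and political equilibria are NP-complete [23, 13]. Finite-state Nash equilibria exist when mean-payoff and discounting players are mixed [6], but these equilibria need not be optimal. When all players discount, Gupta, Schewe, and Wojtczak [14] show that optimal laws can need infinite memory with one follower, and they optimise under a given memory bound. Filiot, Gentilini, and Raskin [11] reduce the target discounted-sum problem, which was left open in [4], to the unrestricted problem, and they solve a gap version. Discount factors $1/b$ can be handled by finite automata [3].

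In economics, optimal contracts between a patient principal and a less patient agent are known to oscillate [19, 15]. Those models have continuous instruments. Mean payoff under an undiscounted energy constraint is studied in [7].

The closest predecessor of our argument is due to Laurent and Nogueira [16]. They use a transcendence theorem of Loxton and van der Poorten [17] to show that contracted rotations with algebraic parameters have rational rotation numbers. This is essentially the situation of the subscription game, where a closed formula is available. General arenas have no such formula, and many different plays can give the follower the same payoff. Related results in ergodic optimisation concern generic periodicity [8] and digit frequencies under lexicographic constraints [5].

As a tool, we need a statement on sequences with few subwords in a rational base (Proposition 1). Results of this kind are known for integer, Pisot, and Salem bases [1], and in other bases for particular families of sequences [18, 21, 22]. These do not cover our case, so we include a proof. The use of the Subspace Theorem follows [1], and the parsing along special subwords is standard (see [10]). The device of multiplying one approximate relation by many monomials is taken from Corvaja and Zannier [9].

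## 2 Preliminaries

A *game* is played by a dictator $d$ and at least one follower on a finite directed graph $(V,E)$ with an initial vertex $v_0$. Parallel edges are allowed. Every vertex has an outgoing edge and is owned by one player, who chooses the edge to be taken there. Each player $p$ has a reward function $r_p:E\to\mathbb Q$, and each follower $p$ has a rational discount factor $\lambda_p\in(0,1)$. Only in Theorem 1 do we allow a real reward.

For an infinite path $\pi=e_0e_1\ldots$, we write $v_i$ for the source of $e_i$, $\pi^i$ for the tail $e_ie_{i+1}\ldots$, and $\pi[i,j)$ for $e_i\ldots e_{j-1}$. The payoffs are

$$r_d(\pi)=\liminf_{n\to\infty}\frac1n\sum_{i<n}r_d(e_i)\qquad\text{and}\qquad r_p(\pi)=\sum_{i\ge0}\lambda_p^i\,r_p(e_i)\quad(p\ne d).$$

A *play* is an infinite path from the initial vertex. A strategy maps each history that ends in a vertex of its player to an outgoing edge. A strategy profile determines a play, its *outcome*. A profile is *finite-state* if it is implemented by a finite automaton that reads the history. Its outcome is then ultimately periodic.

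A profile is a *political equilibrium* if no follower can increase his payoff by changing only his own strategy. It is a *Nash equilibrium* if the dictator cannot do so either. An equilibrium is *optimal* if it maximises the payoff of the dictator within its class.

Let $\theta_p(v)$ be the value of the zero-sum game from $v$ in which all other players minimise the payoff of $p$. Both sides have memoryless strategies that are optimal from every vertex. These strategies and the values, which are rational, can be computed [24].

A *factor* of a sequence is a block of consecutive entries. Limits of paths are taken in the product topology, in which the set of infinite paths is compact.

We write $|\cdot|_\infty$ for the usual absolute value and $|\cdot|_\ell$ for the $\ell$-adic one, where $\ell$ is a prime and $|\ell|_\ell=1/\ell$. We use the following form of the theorem of Schmidt and Schlickewei [20, 2].

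**Subspace Theorem.** *Let $S$ consist of $\infty$ and finitely many primes, and let $N\ge2$ and $\varepsilon>0$. For each $\nu\in S$, let $L_{\nu,1},\dots,L_{\nu,N}$ be linearly independent linear forms in $N$ variables with rational coefficients. Then the non-zero $X\in\mathbb Z^N$ with*

$$\prod_{\nu\in S}\prod_{i=1}^N|L_{\nu,i}(X)|_\nu\le\big(\max_i|X_i|\big)^{-\varepsilon}$$

*lie in finitely many proper subspaces of $\mathbb Q^N$.*

## 3 Optimal strategy profiles

We show that

1. finite-state laws need not be optimal if one reward is irrational (Theorem 1), or if two followers have the discount factor $2/3$ (Theorem 2);
2. in a graph with rational weights, the best mean payoff among the paths whose tails all have a non-negative discounted sum is attained on a computable cycle (Theorem 3); and
3. if $1/\lambda_p$ is an integer for all followers but at most one, then finite-state optimal political and Nash equilibria exist and can be computed (Theorem 4).

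### 3.1 Where finite-state laws fail

The subscription game has a client vertex, which is initial, a server vertex, and a sink with a self-loop. The client is the follower, with discount factor $\lambda$. He can move to the sink, or move to the server vertex for a reward of $-t<0$. The server is the dictator, and she has two edges back to the client vertex. *Serving* gives the client $1/\lambda$, and *idling* gives the server $2$. All other rewards are $0$. Table 1 is for $\lambda=2/3$.

Put $\delta=\lambda^2$. We describe a play that avoids the sink by $a\in\{0,1\}^\omega$, where $a_k=1$ if the server serves in round $k$. The only way for the client to leave this play is to cancel. It is therefore the outcome of a political equilibrium exactly if

$$(1-\delta)\sum_{j\ge0}\delta^ja_{k+j}\ge t\quad\text{for all }k\ge 0.\tag{1}$$

With $A_n=a_0+\dots+a_{n-1}$, the left side equals $(1-\delta)^2\sum_{n\ge1}\delta^{n-1}(A_{k+n}-A_k)$. For $\alpha\in(0,1)$, we choose the fee

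$$t(\alpha)=(1-\delta)^2\sum_{n\ge1}\delta^{n-1}\lfloor n\alpha\rfloor .$$

The schedule with $A_n=\lfloor n\alpha\rfloor$ satisfies (1), because $A_{k+n}-A_k\ge\lfloor n\alpha\rfloor$. It gives the server $1-\alpha$.

If a schedule gives her more, then $A_n-n\alpha\to-\infty$. Let $k$ be the last index at which this sequence is maximal. Then $A_{k+n}-A_k\le\lfloor n\alpha\rfloor$ for all $n\geq 1$, with strict inequality for large $n$, which violates (1). Plays that reach the sink give her $0$. We obtain:

**Theorem 1.** *In the subscription game with the real fee $t(\alpha)$, the optimal payoff of the dictator in a political equilibrium is $1-\alpha$. For irrational $\alpha$, no finite-state political equilibrium is optimal.* □

Our main theorem thus implies that $t(\alpha)$ is irrational whenever $\alpha$ is, a fact known from [17]. This explains why number theory enters the proof.

Our second example adapts [14, Theorem 9]. Two followers have the discount factor $2/3$. Follower 1 either moves to a sink or passes to Follower 2. Follower 2 either moves to the sink, or moves to a vertex of the dictator along an edge with the follower rewards $(-\frac13,\frac13)$. There the dictator has two self-loops, with the follower rewards $(a,-a)$ for $a\in\{0,1\}$. Both loops give her $1$, and all other rewards are $0$.

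Neither follower prefers the sink exactly if her choices satisfy $\sum_ja_j(2/3)^j=\frac12$. Such choices exist, because for each $\xi\in[0,3]$ there is an $a\in\{0,1\}$ with $\frac32(\xi-a)\in[0,3]$. They cannot be ultimately periodic, since the sum would then have an odd denominator.

**Theorem 2.** *There is a game with rational rewards and two followers with discount factor $2/3$, in which optimal political and Nash equilibria give the dictator $1$, while all finite-state ones give her $0$.* □

### 3.2 Reward and punish with debts

We start with the usual description of equilibrium outcomes, as in [13, Lemma 2] and [14, Lemmas 10 and 11].

**Lemma 1.** *A play $\pi$ is the outcome of a political (resp. Nash) equilibrium if, and only if, $r_p(\pi^i)\ge\theta_p(v_i)$ for all $i$ and all followers (resp. players) $p$. Such plays exist. If $\pi$ is ultimately periodic, the equilibrium can be chosen finite-state.*

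*Proof.* For a fixed prefix, each payoff is strictly increasing in the payoff of the tail. If the inequality fails, $p$ therefore gains by switching to an optimal zero-sum strategy at position $i$.

Conversely, let everybody follow $\pi$. If $p$ is the first to deviate, at position $i$, the others switch to their memoryless strategies against $p$. The tail from position $i$ is then worth at most $\theta_p(v_i)$ to $p$. This profile is finite-state if $\pi$ is ultimately periodic.

Finally, all inequalities hold when all players use their own optimal memoryless zero-sum strategies. □

For a follower $p$ and an edge $e$ from $v$ to $w$, put

$$s_p(e)=r_p(e)+\lambda_p\theta_p(w)-\theta_p(v).$$

By telescoping, $r_p(\pi^i)-\theta_p(v_i)=\sum_j\lambda_p^js_p(e_{i+j})$. The constraint of $p$ is thus that all these sums are non-negative.

We now study one such constraint on its own. A *weighted graph* is a finite graph $(V,E)$ with weights $s:E\to\mathbb Q$, rewards $r:E\to\mathbb Z$, and a rational $\lambda\in(0,1)$. The *surplus* of an infinite path is $x(\pi)=\sum_j\lambda^js(e_j)$, and we write $x_i=x(\pi^i)$. All surpluses have absolute value at most $B=\max_e|s(e)|/(1-\lambda)$.

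An infinite path is *admissible* if $x_i\ge0$ for all $i$. Tails and limits of admissible paths are admissible. A *cycle* is a non-empty closed path $Z$, not necessarily simple, and it is admissible if $Z^\omega$ is. A finite path is *feasible* if it is a prefix of an admissible path.

The *debt* of a finite path is the surplus that the future has to provide. It is $0$ for the empty path, and

$$y(Pe)=\max\{0,\ (y(P)-s(e))/\lambda\}.$$

Note that $y(PQ)$ depends on $P$ only through $y(P)$, and that it is non-decreasing in $y(P)$.

**Lemma 2.** *A path $P\rho$ is admissible if, and only if, $\rho$ is admissible and $x(\rho)\ge y(P)$. An infinite path is admissible if, and only if, the debts of its prefixes are bounded, and they are then at most $B$. In particular, a cycle with debt $0$ is admissible.*

*Proof.* The first claim follows by induction on the length of $P$ from $x(e\rho)=s(e)+\lambda x(\rho)$. It bounds the debts along an admissible path by $B$. Conversely, the debts $y_i$ of the prefixes satisfy $s(e_i)\ge y_i-\lambda y_{i+1}$. If they are bounded, telescoping gives $x_i\ge y_i\ge0$. □

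**Lemma 3.** *If $w$ is reachable from $u$, then there is a path of least debt from $u$ to $w$, and one can be computed.*

*Proof.* Let $V_0$ be the set of vertices that can be reached from $u$ with debt $0$. Consider a path $P$ from $V_0$ to $w$ with $v_i=v_j$ for some $i<j$, and let $y_k$ be the debts of its prefixes. We find a shorter path from $V_0$ to $w$ whose debt is no greater.

- If $y_k=0$ for some $k\ge1$, then $v_k\in V_0$, and we drop the first $k$ edges.
- If $y_j\ge y_i$, we remove the cycle $P[i,j)$.
- Otherwise, consider repeating this cycle. While the debts stay positive, each round applies the same affine map of slope $\lambda^{i-j}>1$ to the debt. This map sends $y_i$ to $y_j<y_i$, so its iterates on $y_i$ tend to $-\infty$. The debt must therefore become $0$ at some $v_k$ with $i<k\le j$. Hence $v_k\in V_0$, and we drop the first $k$ edges of $P$.

The infimum of the debts from $u$ to $w$ is thus the debt of one of the finitely many simple paths from $V_0$ to $w$, and it is attained.

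To find it, we compute for $n=0,1,\ldots$ the least debts of the paths of length at most $n$ from $u$ to each vertex. Each vector is obtained from the previous one by the same rule. The sequence stabilises because the infima are attained, and it has stabilised as soon as two consecutive vectors agree. □

In a graph without dead ends, let $U(v)$ be the greatest surplus of an infinite path from $v$. It is the value of a one-player discounted game, so it is rational and computable. It is the maximum of $s(e)+\lambda U(w)$ over the edges $e$ from $v$ to some $w$. We call the edges that attain this maximum *tight*. Along an infinite path of tight edges, we have $x_i=U(v_i)$.

A non-empty weighted graph is *viable* if an admissible path starts in every vertex. In a viable graph, $U\ge0$, and all infinite tight paths are admissible. By Lemma 2, a finite path $P$ that ends in $w$ is then feasible exactly if $y(P)\le U(w)$.

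**Lemma 4.** *Given a weighted graph $G$ and a vertex $v_0$, we can decide whether an admissible path starts in $v_0$. If so, we can compute a subgraph $G'$ with new weights $s'$, and a path $P_w$ in $G$ from $v_0$ to each vertex $w$ of $G'$, such that*

1. *every admissible path of $G$ from $v_0$ is an admissible path of $G'$,*
2. *if $\rho$ is an admissible path of $G'$ from $w$, then $P_w\rho$ is admissible in $G$, and*
3. *$G'$ is viable.*

*Proof.* We repeatedly delete dead ends and, when there are none, vertices with $U<0$ in the current graph. This destroys no admissible path, and what remains is empty or viable. An admissible path starts in $v_0$ exactly if $v_0$ remains.

In the remaining graph, let $P_w$ be a path of least debt $m(w)$ from $v_0$ to $w$. Let $G'$ be induced by the reachable vertices with $m(w)\le U(w)$. For an edge $e$ from $v$ to $w$, put $s'(e)=s(e)+\lambda m(w)-m(v)$. The new surpluses are $x_i-m(v_i)$.

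By Lemma 2, admissible paths from $v_0$ satisfy $m(v_i)\le x_i\le U(v_i)$, which gives the first claim. The second follows from Lemma 2 and $m\ge0$. For the third, extend $P_w$ by tight edges. The result is admissible in $G$, and hence in $G'$, and so is its tail from $w$. □

### 3.3 The dictator cannot get far ahead

In this subsection and the next, we fix a viable graph. It has admissible cycles, for example the tight ones. Let $g$ be the supremum of their mean rewards $r(Z)/|Z|$, where $r$ is summed along the path. We do not yet know that $g$ is attained or rational.

The *excess* of a finite path is $\operatorname{exc}(P)=r(P)-g|P|$. Admissible cycles have excess at most $0$. We put $\Delta=\max_e|r(e)-g|$.

**Lemma 5.** *There is a $C\in\mathbb N$ such that every feasible path has excess at most $C$.*

*Proof.* Let $W$ be the set of vertices from which feasible paths of arbitrarily large excess start. Assume for contradiction that $W\ne\emptyset$. Let $C_0\ge0$ bound the excess of the feasible paths that start outside $W$. Suffixes of feasible paths are feasible, so we have, for every $N$:

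(∗) A feasible path of excess greater than $C_0+N\Delta$ has more than $N$ edges, and its first $N+1$ vertices are in $W$.

By (∗) and compactness, the subgraph induced by $W$ is viable. In the rest of this proof, $U$ and tightness refer to this subgraph. Tight cycles are admissible, so removing cycles shows that every tight path has excess at most $|V|\Delta$.

Choose $\eta>0$ such that $s(e)+\lambda U(w)<U(v)-2\eta$ for every non-tight edge $e$ from $v$ to $w$ within $W$. Then choose $N$ with $2B\lambda^N<\eta$. An infinite path from $v$ whose first $N+1$ vertices are in $W$ has surplus at most $U(v)+\eta$.

We claim that every $v\in W$ has a path to $W$ with debt $0$ and positive excess. Put $L=(|V|+N+2)\Delta$. Choose an admissible $\pi$ from $v$ and an $n$ with $\operatorname{exc}(\pi[0,n))>C_0+N\Delta+L$. Let $k$ be least with $\operatorname{exc}(\pi[k,n))\le C_0+N\Delta$. Then $\operatorname{exc}(\pi[0,k))>L$, and (∗) gives

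$$v_i\in W\quad\text{and}\quad x_i\le U(v_i)+\eta\qquad\text{for all }i<k.$$

Call $i<k$ *low* if $x_i\le U(v_i)-\eta$. If $i+1<k$ and $i$ is not low, then

$$s(e_i)+\lambda U(v_{i+1})\ge x_i-\lambda\eta>U(v_i)-2\eta,$$

so $e_i$ is tight. There is a low index, because otherwise $\operatorname{exc}(\pi[0,k))\le(|V|+1)\Delta\le L$. For the last low index $i$, we have $\operatorname{exc}(\pi[i,k))\le(|V|+2)\Delta$, and hence $\operatorname{exc}(\pi[0,i))>N\Delta$.

The debt of $\pi[0,i)$ is at most $x_i\le U(v_i)-\eta$. We append tight edges until the debt is $0$. Each step that leaves the debt positive divides the difference between $U$ and the debt by $\lambda$. This difference starts at $\eta$ or more and cannot exceed $B$, so at most $N$ steps are needed. The excess is still positive, which proves the claim.

We now concatenate such paths until an endpoint repeats. This yields a cycle with debt $0$ and positive excess. It is admissible by Lemma 2, which contradicts the definition of $g$. □

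In particular, no admissible path has a mean payoff above $g$.

### 3.4 An optimal path with few factors

The central step is to exchange constraint and objective. We demand that the dictator never falls behind the rate $g$, and we optimise for the *follower*. The demand compares integers with shifted multiples of $g$, which leaves room for only a few patterns.

**Lemma 6.** *There is an admissible path $\pi$ that has $O(n)$ factors of length $n$ and whose prefixes all have excess in $[0,C]$. If $g$ is rational, $\pi$ can be chosen ultimately periodic.*

*Proof.* Let $c(v)$ be the least $c\ge0$ such that some admissible path from $v$ has no prefix of excess below $-c$. The minimum exists by compactness if there is any such $c$. Otherwise we put $c(v)=\infty$.

Some vertex has $c(v)=0$. To see this, take admissible cycles $Z_k$ with mean rewards $g_k\to g$. Rotate $Z_k$ to start where the partial sums of $r-g_k$ are minimal. Every prefix of $Z_k^\omega$ of length $n$ then has reward at least $g_kn$. A limit point of these paths is admissible and has no prefix of negative excess.

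Call a finite or infinite path $\pi$ *$c$-solvent* if

$$c+\operatorname{exc}(\pi[0,i))\ge c(v_i)\tag{2}$$

holds at all of its vertices. An admissible path with no prefix of excess below $-c$ is $c$-solvent, as its tails witness (2). For real $c\ge c(v)$, the $c$-solvent infinite paths from $v$ therefore form a compact set that contains a path of non-negative surplus. Fix an order on $E$. Let $\pi(v,c)$ be the lexicographically least among the paths of greatest surplus in this set. Its surplus is non-negative.

Let $\pi=\pi(v,0)$ for a vertex with $c(v)=0$, and put $c_i=\operatorname{exc}(\pi[0,i))$. The tail $\pi^i$ is $c_i$-solvent. Replacing it by any other $c_i$-solvent path from $v_i$ leaves $\pi$ $0$-solvent, so

$$\pi^i=\pi(v_i,c_i)\quad\text{for all }i.$$

Thus all tails have non-negative surplus, and $\pi$ is admissible. By (2) and Lemma 5, we have $c_i\in[0,C]$. If $g$ is rational, there are only finitely many pairs $(v_i,c_i)$, and $\pi$ is ultimately periodic.

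It remains to count the factors $P=\pi[i,i+n)$. Consider the $c_i$-solvent paths of length $n$ from $v_i$ to $v_{i+n}$ with reward $r(P)$. Any of them can replace $P$ without affecting solvency. Hence $P$ is the lexicographically least among those with the greatest discounted $s$-sum. It is therefore determined by

- the vertices $v_i$ and $v_{i+n}$,
- the integer $r(P)\in[gn-C,gn+C]$, and
- the set of all $c_i$-solvent paths of length $n$.

By (2), the last set depends only on which of the inequalities

$$c_i\ge c(w)+jg-m\qquad(c(w)<\infty,\ \ 0\le j\le n,\ \ m\in\mathbb Z)$$

hold. At most $|V|(n+1)(C+1)$ of the right sides lie in $[0,C]$. The number of factors of length $n$ is thus at most $|V|^2(2C+1)\big(|V|(n+1)(C+1)+1\big)$. □

The next lemma shows what an irrational $g$ would force on the surpluses.

**Lemma 7.** *Let $g$ be irrational, and let $\pi$ be an admissible path whose prefixes have excess in $[-C,C]$. Then the set $\{x_i\mid i\ge0\}$ is infinite and has infimum $0$.*

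*Proof.* Put $c_i=\operatorname{exc}(\pi[0,i))$. For every colouring of the positions with finitely many colours, there are $i<j$ of the same colour with $v_i=v_j$ and $c_i<c_j$. Otherwise $(c_i)$ would split into finitely many bounded monotone subsequences and have only finitely many limit points. This is impossible, because $c_i\equiv-ig \pmod 1$ is dense modulo $1$.

For such $i$ and $j$, the cycle $Z=\pi[i,j)$ has positive excess, so it is not admissible. Let $x'_i,\dots,x'_j$ be the surpluses of $Z^\omega$ during one round, where $x'_i=x'_j$. Then $x'_k-x_k=\lambda^{j-k}(x'_j-x_j)$ for $i\le k\le j$. The case $k=i$ gives $x'_j-x_j=(x_i-x_j)/(1-\lambda^{j-i})$, and hence

$$|x'_k-x_k|\le|x_i-x_j|/(1-\lambda).$$

If the set of surpluses is finite, colour position $i$ by $x_i$. If its infimum is $\eta>0$, colour it by $\lfloor x_i/((1-\lambda)\eta)\rfloor$. In both cases all $x'_k$ are non-negative, so $Z$ is admissible, a contradiction. □

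### 3.5 Vanishing sums with few factors

We now prove the arithmetic statement that excludes this behaviour. This subsection does not refer to games or graphs.

**Proposition 1.** *Let $\lambda\in(0,1)$ be rational, and let $a_0,a_1,\ldots$ be a bounded sequence of integers with $O(n)$ factors of length $n$. Put $x_i=\sum_{j\ge0}a_{i+j}\lambda^j$. If $x_0=0$, then the set $\{x_i\mid i\ge0\}$ is finite.*

This is clear for ultimately periodic sequences, so we assume that $a$ is not of this kind. Write $\lambda=p/q$ in lowest terms, $B=\max_i|a_i|/(1-\lambda)$, and $S_M=\sum_{j<M}a_j\lambda^j$. As $x_0=0$, we have

$$S_M=-\lambda^Mx_M\qquad\text{and}\qquad|S_M|\le B\lambda^M.\tag{3}$$

We will show that $S_M$ also tends to $0$ in the $\ell$-adic numbers, for every prime $\ell$ that divides $p$. The first step is to build long partial sums from a few numbers of moderate size.

**Lemma 8.** *There are positive constants $K$ and $H$ with the following property. For every integer $T\ge1$, there is a constant $C_T$ such that, for infinitely many $n$, there are integers*

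$$M\in[Tn,C_Tn],\qquad D\in[1,e^{Hn}],\qquad u_1,\dots,u_K\in[-e^{Hn},e^{Hn}]$$

*for which $D\cdot S_M$ is a sum of at most $C_T$ terms $\pm\lambda^mu_j$ with $0\le m\le M$.*

*Proof.* Let $f(n)\le An$ be the number of factors of length $n\ge1$, where $A$ is an integer. There are infinitely many $n$ with $f(n+1)-f(n)\le A$. Fix one of them.

The *window* at position $i$ is $a[i,i+n)$. A window is *special* if it is followed in $a$ by at least two different letters, and a position is special if its window is. There are at most $A$ special windows. There are at most $2A$ pairs of a special window and a letter that follows it.

Among any $An+1$ consecutive positions, one is special. Otherwise a window would repeat along a stretch in which each window determines the next, and $a$ would be ultimately periodic. For a special position $i$, let $i^+\le i+An+1$ be the next special position. The word $a[i,i^+)$ is determined by the window at $i$ and the letter $a_{i+n}$. There are thus at most $2A$ such words, which we call *branches*.

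Let $i_0\le An$ be the first special position. Given $i_k$, let $j_k$ be the last position in $[i_k,i_k+n/2]$ with the same window $F$ as $i_k$, and put $i_{k+1}=j_k^+$.

If $j_k>i_k$, then $j_k-i_k\le n/2$ is a period of $F$. A word with two periods whose sum is at most its length also has their greatest common divisor as a period [12]. The least period $\tau$ of $F$ therefore divides $j_k-i_k$, and $a[i_k,j_k)$ is a power of $F[0,\tau)$. Writing $\operatorname{val}$ for the discounted sum of a finite word, we get

$$\sum_{i_k\le i<j_k}a_i\lambda^i=(\lambda^{i_k}-\lambda^{j_k})\,\xi_F,\qquad\text{where }\xi_F=\frac{\operatorname{val}(F[0,\tau))}{1-\lambda^\tau}.$$

It follows that $S_{i_k}$ is a sum of at most $3k+1$ terms $\pm\lambda^m\xi$ with $0\le m\le i_k$. Here $\xi$ is the value of $a[0,i_0)$, the value of a branch, or $\xi_F$ for a special window $F$. These are at most $K=3A+1$ numbers, each of absolute value at most $B$. They have the common denominator

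$$D=q^{An}\prod_{F\text{ special}}\big(q^{\tau(F)}-p^{\tau(F)}\big)\le q^{2An}.$$

We let the $u_j$ be the integers $D\xi$, padded with zeros. A suitable $H$ depends only on $A$, $B$, and $q$.

Two of the positions $i_k,\dots,i_{k+A}$ have the same window, and by construction they are more than $n/2$ apart. Hence $i_{k+A}>i_k+n/2$. We also have $i_{k+1}\le i_k+(A+2)n$. So $M=i_{2AT}$ meets all requirements for a suitable $C_T$. □

Fix a prime $\ell$ that divides $p$, and put $\kappa=\log|\lambda|_\ell/\log\lambda>0$. As $K$ and $H$ do not depend on $T$, we can fix $T$ such that

$$H+\kappa\big((2K+1)H+T\log\lambda\big)<0.\tag{4}$$

**Growth rates.** To avoid passing to subsequences repeatedly, we fix a non-principal ultrafilter $\mathcal U$ on the infinite set of $n$ from Lemma 8. Let $\mathbb Q^*$ be the ordered field of rational sequences $(z_n)$, where two sequences are identified if they agree on a set in $\mathcal U$. Let $\mathbb Z^*$ be the subring of integer sequences. We regard $M$, $D$, and the $u_j$ as elements of $\mathbb Z^*$. For $\nu\in\{\infty,\ell\}$, define the *rate*

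$$\langle z\rangle_\nu=\lim_{\mathcal U}\tfrac1n\log|z_n|_\nu .$$

No element used below has rate $+\infty$. The rate of a product is the sum of the rates, and the rate of a finite sum is at most the greatest rate of a summand.

Let $\Gamma\subseteq\mathbb Z^*$ be the additive group of sequences $\gamma$ with $\gamma_n=O(n)$. An element of $\Gamma$ is either a constant in $\mathbb Z$ or tends to $\pm\infty$ along $\mathcal U$. In particular, $\Gamma/\mathbb Z$ is torsion-free. Let $R\subseteq\mathbb Q^*$ be the ring of finite rational linear combinations of the powers $\lambda^\gamma$, $\gamma\in\Gamma$.

In such a combination, we can merge terms whose exponents differ by a constant. If any term remains, the combination takes the form

$$h=\lambda^\gamma\Big(c+\sum_kc_k\lambda^{\gamma_k}\Big),\qquad c\in\mathbb Q\smallsetminus\{0\},\quad\gamma_k\to+\infty.\tag{5}$$

The bracket tends to $c$ in both absolute values. This has two consequences. First, powers whose exponents lie in different cosets of $\mathbb Z$ are linearly independent over $\mathbb Q$. Second, non-zero elements of $R$ have finite rates, and

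$$\langle h\rangle_\ell=\kappa\,\langle h\rangle_\infty\quad\text{for all }h\in R.\tag{6}$$

The next lemma limits cancellation by a bound that does not depend on the coefficients $h_j$.

**Lemma 9.** *Let $u_1,\dots,u_k\in\mathbb Z^*$ be linearly independent over $R$, with $\langle u_j\rangle_\infty\le H$. Let $\Lambda=\sum_jh_ju_j$ with $h_j\in R$. Then $\langle h_j\rangle_\infty\le\langle\Lambda\rangle_\infty+2kH$ for all $j$.*

*Proof.* It suffices to treat $j=1$ and $h_1\ne0$. After dividing all $h_j$ by the same power of $\lambda$, we may assume that $h_1$ has the form (5) with $\gamma=0$. Assume for contradiction that $\langle\Lambda\rangle_\infty<-2kH$.

The exponents that occur in the $h_j$, together with the sequence $(n)$, generate a free subgroup of $\Gamma/\mathbb Z$ of some rank $t\ge1$. Let $\beta=(\beta_1,\dots,\beta_t)\in\Gamma^t$ represent a basis, and write $z^m=\lambda^{m\cdot\beta}$ for $m\in\mathbb Z^t$. The elements $z^mu_j$ are linearly independent over $\mathbb Q$. For some $b\in\mathbb N$ and rational $c_{j,\mu}$, we have

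$$h_j=\sum_{\mu\in\{-b,\dots,b\}^t}c_{j,\mu}z^\mu .$$

Here $c_{1,0}\ne0$, and every other $\mu$ with $c_{1,\mu}\ne0$ satisfies $\mu\cdot\beta>0$.

Let $I=\{-N-b,\dots,N+b\}^t$ and $I'=\{-N,\dots,N\}^t$, where $N\ge1$ is so large that $|I|\le2|I'|$. We apply the Subspace Theorem with variables $X_{j,m}$ for $j\le k$ and $m\in I$. The set $S$ consists of $\infty$ and the primes that divide $pq$. At the primes, the linear forms are the variables themselves. At $\infty$ they are the same, except that for $m\in I'$ we replace $X_{1,m}$ by

$$L_m=\sum_{j,\mu}c_{j,\mu}X_{j,m+\mu}.$$

These forms are linearly independent. Indeed, modulo the variables that were kept, the $L_m$ form a triangular system with diagonal $c_{1,0}$ when $I'$ is ordered by $m\cdot\beta$.

We evaluate the forms at $X_{j,m}=\omega z^mu_j$. Here $\omega=(pq)^{Jn}$, where the constant $J\in\mathbb N$ is large enough to make all $\omega z^m$ integers. Then $L_m=\omega z^m\Lambda$. We have $\prod_{\nu\in S}|\omega z^m|_\nu=1$, $\prod_{\nu\in S}|u_j|_\nu\le|u_j|$, and $|u_1|\ge1$. The double product in the Subspace Theorem is therefore at most

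$$|\Lambda|^{|I'|}\prod_j|u_j|^{|I|}.$$

The rate of this bound is at most $|I'|\big(\langle\Lambda\rangle_\infty+2kH\big)<0$, while $\max|X_{j,m}|\le e^{O(n)}$. For some $\varepsilon>0$, the inequality of the Subspace Theorem thus holds for all $n$ in a set from $\mathcal U$. As there are only finitely many exceptional subspaces, one of them contains our points for a set of $n$ in $\mathcal U$. This is a rational linear dependence between the $z^mu_j$, a contradiction. □

*Proof of Proposition 1.* Number the $u_j$ from Lemma 8 so that $u_1,\dots,u_k$ is a maximal subfamily that is linearly independent over $R$. As $R$ is a domain, there is a non-zero $Q\in R$ such that every $Qu_j$ lies in $Ru_1+\dots+Ru_k$.

The sums in Lemma 8 have a bounded number of terms. Their pattern of signs and indices is therefore constant on a set in $\mathcal U$, and their exponents define elements of $\Gamma$. Hence

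$$Q\,D\,S_M=\sum_{j\le k}h_ju_j\quad\text{for some }h_j\in R.$$

By (3) and Lemma 9,

$$\langle h_j\rangle_\infty\le\langle Q\rangle_\infty+(2K+1)H+T\log\lambda .$$

We now take $\ell$-adic rates. We have $\langle u_j\rangle_\ell\le0$ and $\langle D\rangle_\ell\ge-H$. By (6), the contributions of $Q$ cancel, and we obtain

$$\langle S_M\rangle_\ell\le H+\kappa\big((2K+1)H+T\log\lambda\big),$$

which is negative by (4). The series $\sum_ja_j\lambda^j$ converges $\ell$-adically, and we have found arbitrarily late partial sums that are arbitrarily small. Its $\ell$-adic sum is therefore $0$.

It follows that the rational number $x_i=-\lambda^{-i}S_i$ equals the $\ell$-adic sum $\sum_ja_{i+j}\lambda^j$, which is an $\ell$-adic integer. Thus no prime factor of $p$ divides the denominator of $x_i$. No other prime does either, because $x_i=-\sum_{j<i}a_j(q/p)^{i-j}$. All $x_i$ are therefore integers in $[-B,B]$. □

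### 3.6 Finite-state optimal equilibria

**Theorem 3.** *Every viable weighted graph has an admissible cycle $Z$ and a $C\in\mathbb N$ such that every feasible path $P$ satisfies*

$$r(P)\le\frac{r(Z)}{|Z|}\,|P|+C.\tag{7}$$

*Such a pair can be computed.*

*Proof.* Let $\pi$ be the path from Lemma 6, and assume for contradiction that $g$ is irrational. By Lemma 7, the surpluses of the tails of $\pi$ have infimum $0$. By compactness, some sequence of tails converges to a path $\rho$ with $x(\rho)=0$.

The path $\rho$ is admissible, and all of its factors are factors of $\pi$. It therefore has $O(n)$ factors of length $n$, and its prefixes have excess in $[-C,C]$. We apply Proposition 1 to the weights along $\rho$, scaled to integers. It shows that the tails of $\rho$ have only finitely many surpluses, which contradicts Lemma 7.

So $g$ is rational, and we can take $\pi$ ultimately periodic. Its period $Z$ is an admissible cycle, and it has mean reward $g$ because the excess along $\pi$ stays bounded. Now (7) is Lemma 5.

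To compute $Z$ and $C$, we enumerate all pairs until one qualifies. Admissibility of $Z$ is checked by summing geometric series. It remains to decide (7).

Put $g'=r(Z)/|Z|$, and consider a shortest feasible path $P$ that violates (7). Every proper prefix $P'$ satisfies $0\le r(P')-g'|P'|\le C$, because a prefix with a negative value could be dropped. Thus $P$ lifts to a finite graph with vertices $(v,c)$, in which $c$ accumulates $r-g'$. The values $c$ range over the multiples of $1/|Z|$ between $0$ and $C+\max_e|r(e)-g'|$.

Consequently, (7) fails exactly if this graph has a path with debt at most $U(w)$ from some $(v,0)$ to some $(w,c)$ with $c>C$. Here $U$ refers to the original graph. This is decidable by Lemma 3. □

**Theorem 4.** *Consider a game with a mean-payoff dictator, discounting followers, and rational rewards and discount factors. Assume that $1/\lambda_p$ is an integer for all followers $p$ but at most one. Then, both for pure political and for pure Nash equilibria, the following holds.*

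1. *There is a finite-state optimal equilibrium $\sigma$, and the optimal payoff of the dictator is rational.*
2. *Both $\sigma$ and this payoff can be computed.*
3. *There is a constant $C'$ such that, for every $n$, no equilibrium of the same class gives the dictator a total reward on the first $n$ edges that exceeds the one under $\sigma$ by more than $C'$.*

*Proof.* We scale $r_d$ to integers. Let $f$ be a follower such that $1/\lambda_p$ is an integer for all other followers $p$.

For each such $p$, all debts with respect to $s_p$ and $\lambda_p$ are multiples of $1/D_p$, where $D_p$ is a common denominator of $s_p$. By Lemma 2, the constraint of $p$ says that these debts never exceed a known bound. We can therefore store them in the vertices and omit all edges that exceed a bound, in the manner of [3]. We equip this finite graph with $s_f$, $\lambda_f$, and $r_d$. By Lemma 1, its admissible paths from the initial vertex correspond exactly to the outcomes of political equilibria, and there is such a path.

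We apply Lemma 4, and then Theorem 3 to $G'$. Let the resulting cycle $Z$ start in $w$, and let $g$ be its mean reward. The path $P_wZ^\omega$ is admissible, and its first $n$ edges have reward $gn+O(1)$. By (7), the first $n$ edges of any other equilibrium outcome have reward at most $gn+C$. Lemma 1 turns $P_wZ^\omega$ into a finite-state equilibrium. This proves all claims for political equilibria.

For Nash equilibria, the only further constraint is that $r_d(\pi)\ge\theta_d(v)$ for every vertex $v$ on $\pi$. For each value $t$ of $\theta_d$, we run the construction above on the vertices with $\theta_d\le t$. If an admissible path from the initial vertex remains, we obtain an ultimately periodic optimum with some payoff $g_t$. We keep it if $g_t\ge t$, in which case it is a Nash outcome.

Now let $\pi$ be any Nash outcome, and let $t$ be the greatest value of $\theta_d$ on $\pi$. Then $t\le r_d(\pi)\le g_t$, so the optimum for $t$ was kept, and $\pi$ obeys the corresponding bound (7). The best of the finitely many plays we kept therefore has all the required properties. □

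Which profiles are political equilibria does not depend on the preferences of the dictator. Moreover, a discounted sum is a weighted average of partial sums:

$$\sum_{i\ge 0}\mu^ir_d(e_i)=(1-\mu)\sum_{n\ge1}\mu^{n-1}\sum_{i<n}r_d(e_i).$$

The third claim of Theorem 4 thus also gives a guarantee to a dictator who discounts.

**Corollary 1.** *In the games of Theorem 4, one finite-state political equilibrium is within $C'$ of optimal for a dictator who maximises $\sum_i\mu^ir_d(e_i)$, for all $\mu\in(0,1)$ at once.* □

## 4 Discussion

With rational data, a patient dictator who faces one impatient follower needs only a finite law: an initial phase, a cycle, and a memoryless punishment. Real data can force laws that never repeat, but Lemmas 6 and 7 show that an irrational optimum comes with a path that has few factors and leaves the follower exactly indifferent. Proposition 1 rules out the resulting identity for rational data. As in [13], the dictator need not own a vertex, so the result also covers a law-maker who maximises the long-run welfare of such followers.

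Our proof bounds neither the length of the optimal cycle nor the time to find it. It also does not cover games that have mean-payoff followers next to the impatient one. Balancing their rewards against those of the dictator leads to real linear combinations of reward functions, for which the count in Lemma 6 is polynomial rather than linear. Finally, Corollary 1 leaves open whether a finite-state law is exactly optimal for every sufficiently patient discounting dictator.
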